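# Identification of linear dynamical systems from unlabeled population snapshots

Claude

*Autonomous unpublished manuscript*

**Abstract.** A population of $M$ individuals follows one unknown stable linear Gaussian system in $\mathbb R^d$. At each of $T+1$ times we see the set of their states, but not which state belongs to whom. We determine the local minimax squared error for learning the system, up to logarithmic factors. It is $d^2/(TM_{\rm eff})$, where the effective population size $M_{\rm eff}$ has a closed form. If $\mathsf I$ is the mutual information between consecutive states, then $M_{\rm eff}$ is of order $M$ for $M\le e^{\mathsf I}$. It keeps growing after the individuals can no longer be tracked, and it saturates at $e^{2\mathsf I}$. The rate is attained by an estimator that never matches individuals. The lower bound follows from a finite-sample bound on the Fisher information of unlabeled data, which also holds for non-Gaussian dynamics.

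## I. Introduction

Learning a linear dynamical system from data is a basic problem in control and machine learning, and its sample complexity is well understood when trajectories are recorded. For a well-conditioned stable system in $\mathbb R^d$, one trajectory of length $T$ gives squared Frobenius error of order $d^2/T$ [1]. With $M$ trajectories the error is $d^2/(MT)$ [2].

Population data often come without identities. Particles in a flow look alike from one image to the next [3], and records of people are anonymized before release. The learner then has a sequence of unordered snapshots. How many labeled trajectories is such a population worth?

Collective graphical models [4] describe data of this kind. Singh and Chen [5] filter linear Gaussian populations with known dynamics by propagating each snapshot as a distribution. For unknown dynamics there are expectation-maximization methods [6] and belief propagation methods [3], and for finite state spaces there is a consistent moment estimator [7]. These works do not determine the optimal error.

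With two snapshots, the question is the broken sample problem of DeGroot and Goel [8], revisited in [9]. Bai and Hsing [10] proved that consistent estimation as $M\to\infty$ is impossible in a fixed model with a square-integrable density and a spectral gap. Jiao, Wu and Xu [11] found thresholds for detecting dependence, including in high dimension. Other works ask when the matching can be recovered, either with known dynamics [12], [13] or with an unknown rotation and vanishing noise [14]. To our knowledge, the estimation rate as a function of $M$, $T$ and $d$ has remained open. In particular, it was not known how much a growing population helps once matching has become impossible.

In this paper we find this rate, up to logarithmic factors, around every well-conditioned stable system and for all $M,T,d\ge1$. The answer has three regimes in $M$. It can improve on the rate available from population means by a factor exponential in $d$, even when the individuals cannot be matched.

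Section II sets up the model. Section III gives the estimator and the main theorems. Section IV relates them to identification from labeled data, Section V works out two examples, and Section VI concludes. All proofs are in the Appendix.

## II. Background

### A. Linear Gaussian Systems

Each individual evolves as
$$x_{t+1}=Ax_t+w_t,\qquad w_t\sim\mathcal N(0,Q),\qquad x_0\sim\mu=\mathcal N(0,\Sigma),$$
with independent noise, a stable matrix $A$, and $\Sigma=A\Sigma A^\top+Q$. The parameter $\theta=(A,Q)$ is unknown. We write $k_\theta(x,y)$ for the transition density and $\|\theta\|^2=\|A\|_F^2+\|Q\|_F^2$. For $\kappa>1$ let
$$\Theta_\kappa=\{\theta:\ Q\succeq\kappa^{-1}\mathrm{Id},\ \ \Sigma\preceq\kappa\,\mathrm{Id}\}.$$
Unless stated otherwise, $c$ and $C$ denote positive constants that depend only on $\kappa$.

Let $\sigma_1,\dots,\sigma_d$ be the singular values of the whitened matrix $\bar A=\Sigma^{-1/2}A\Sigma^{1/2}$. On $\Theta_\kappa$ we have $\sigma_j^2\le1-\kappa^{-2}$ and $\|A^n\|\le\kappa\|\bar A\|^n$. Let $P$ be the law of $(x_0,x_1)$, and set
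$$L(x,y)=\frac{dP}{d(\mu\otimes\mu)}=\frac{k_\theta(x,y)}{\mu(y)},\qquad \mathsf I=\mathbb E_P\log L=-\frac12\sum_j\log(1-\sigma_j^2).$$
After whitening, the covariance of $P$ has eigenvalues $1\pm\sigma_j$. Diagonalizing it gives, under $P$,
$$\log L=\mathsf I+\frac12\sum_j\sigma_j(U_j^2-V_j^2), \tag{1}$$
where the $U_j$ and $V_j$ are independent standard normals. So $\log L$ is symmetric about $\mathsf I$ and has variance $\sum_j\sigma_j^2\le2\mathsf I$.

### B. Unlabeled Snapshots

There are $M$ independent individuals. We observe only the multisets
$$S_t=\{x_t^{(1)},\dots,x_t^{(M)}\},\qquad t=0,\dots,T.$$
Relative to independent snapshots drawn from $\mu$, their likelihood is the product of permanents
$$\prod_{t=0}^{T-1}\frac1{M!}\operatorname{perm}\big[L(x_t^{(i)},x_{t+1}^{(j)})\big]_{i,j}. \tag{2}$$
In particular, $(S_t)$ is a stationary Markov chain. Throughout, $\Lambda=\log(eM)$.

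### C. Standard Inequalities

We use the following published facts.

**(F1)** If $Z$ is Gaussian with covariance at most $v\,\mathrm{Id}$ and $h$ is 1-Lipschitz, then $\operatorname{Var}h(Z)\le v$ and $\mathbb P(h(Z)\le\mathbb Eh(Z)-u)\le e^{-u^2/2v}$ [17].

**(F2)** A law proportional to $e^{-U}$ with $\nabla^2U\succeq\alpha\,\mathrm{Id}$ satisfies $\operatorname{Var}h\le\alpha^{-1}\mathbb E|\nabla h|^2$ [18]. By the Cramér–Rao inequality, its covariance is at least $(\mathbb E\nabla^2U)^{-1}$.

**(F3)** Under any log-concave law, a polynomial $q$ of degree at most two satisfies $\mathbb Eq^4\le C_0(\mathbb Eq^2)^2$, with $C_0$ absolute [19]. By the Paley–Zygmund inequality, $\mathbb P(q^2\ge\frac12\mathbb Eq^2)\ge c_0$ for an absolute $c_0>0$.

**(F4)** Suppose a smooth one-parameter model has Fisher information at most $\mathcal F$ on an interval of half-width $a$. Under the cosine-squared prior on that interval, every estimator has Bayes squared error at least $1/(\mathcal F+\pi^2/a^2)$. This is the van Trees inequality [20].

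## III. Main Results

Define the **effective population size**
$$M_{\rm eff}(\theta)=\mathbb E_P\Big[\frac{ML}{M+L}\Big]. \tag{3}$$
It lies between $\frac12\mathbb E_P\min(M,L)$ and $\mathbb E_P\min(M,L)$. By Cauchy–Schwarz it is at least $M/(M+1)\ge\frac12$.

The ratio $L/(M+L)$ compares the likelihood of a true transition with the combined weight of about $M$ unrelated candidates. Formula (3) counts each of the $M$ transitions with this weight.

### A. An Estimator Without Matching

Propagating a snapshot through a candidate system gives the predicted intensity
$$\xi_t^\theta(y)=\sum_{x\in S_t}k_\theta(x,y).$$
This is the one-step forward message of collective filtering [5], applied to the snapshot itself instead of a Gaussian fit. Algorithm 1 scores the next snapshot against it. The same mixture score is used in point set registration [15].

> **Algorithm 1: Snapshot prediction estimator**
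>
> 1. Fix a maximal $\eta$-separated subset $\mathcal N$ of $\Theta_\kappa$, where $\eta=c(MT)^{-2}$ and $c$ is small enough.
> 2. For each $\theta\in\mathcal N$, compute $\mathcal C(\theta)=\sum_{t=0}^{T-1}\sum_{y\in S_{t+1}}\log\xi_t^\theta(y)$.
> 3. Return a maximizer $\hat\theta$ of $\mathcal C$.

**Theorem 1.** *For all $M,T,d\ge1$ and every $\theta\in\Theta_\kappa$,*
$$\mathbb E_\theta\min\big(1,\|\hat\theta-\theta\|^2\big)\le C\,\Lambda\log(2MTd)\,\frac{d^2}{T\,M_{\rm eff}(\theta)}.$$

*Proof.* See Appendix A.

Each evaluation of $\mathcal C$ takes polynomial time and involves no permanents. The search over $\mathcal N$ is exhaustive, so the theorem is a statistical guarantee only.

### B. Information in Unlabeled Data

The exact likelihood (2) uses the fact that the matching is one-to-one, and Algorithm 1 does not. The next theorem limits what this can gain. It needs no Gaussian assumption.

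Let $P$ be any law of a pair $(X,Y)$ with marginals $\mu,\nu$ and density $L$ relative to $\mu\otimes\nu$. Define $M_{\rm eff}$ by (3). Draw $M$ independent pairs, and let $\mathcal G$ be the $\sigma$-field of events invariant under separate permutations of the $X_i$ and of the $Y_i$. For $s\in L^2(P)$ put
$$\mathcal F_M(s)=\mathbb E\Big(\mathbb E\Big[\sum_{i=1}^Ms(X_i,Y_i)\,\Big|\,\mathcal G\Big]\Big)^2 .$$
When $s$ is the score of a parameter, $\mathcal F_M(s)$ is the Fisher information in the two snapshots.

**Theorem 2.** *Suppose that $\mathbb E[s|X]=\mathbb E[s|Y]=0$, and that the maximal correlation of $X$ and $Y$ is at most $\rho\in[\frac12,1)$. Let $b>0$ satisfy $\mathbb E[s^2\mathbf 1_{|s|>b}]\le b^2/M$. Then, for an absolute constant $C$,*
$$\frac15\,\mathbb E_P\Big[s^2\frac{ML}{M+L}\Big]\ \le\ \mathcal F_M(s)\ \le\ C\,b^2\Big(\frac{\Lambda}{1-\rho}\Big)^5M_{\rm eff}.$$

*Proof.* See Appendix B.

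The conditions on the conditional means say that the parameter does not move the marginals. The proof combines a Hoeffding decomposition with relabelings along cycles of logarithmic length. Cycle expansions for broken samples appear in [10], [11], and Hoeffding expansions of permanent-weighted statistics appear in [16]. Here the argument is carried out under the dependent law itself, and it does not require $L$ to be square integrable.

For $\theta_0=(A_0,Q_0)\in\Theta_\kappa$, let $\mathcal U(\theta_0)$ be the set of $\theta\in\Theta_{2\kappa}$ that have the same stationary covariance as $\theta_0$ and satisfy
$$\|A-A_0\|_F\le1,\qquad \tfrac12\le M_{\rm eff}(\theta)/M_{\rm eff}(\theta_0)\le2 .$$

**Theorem 3.** *For all $M,T,d\ge1$, every $\theta_0\in\Theta_\kappa$, and every estimator $\hat A$ based on $S_0,\dots,S_T$,*
$$\sup_{\theta\in\mathcal U(\theta_0)}\mathbb E_\theta\min\big(1,\|\hat A-A\|_F^2\big)\ge\frac{c}{\Lambda^{7}}\min\Big(1,\frac{d^2}{T\,M_{\rm eff}(\theta_0)}\Big).$$

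*Proof.* See Appendix C.

Theorem 1, applied with $2\kappa$, matches this bound on the same set up to logarithmic factors. One estimator is therefore nearly optimal around every system at once.

### C. The Effective Population Size in Closed Form

By (1), for $u\in[0,1]$,
$$\Psi(u):=\log\mathbb E_PL^u=u\,\mathsf I-\frac12\sum_j\log(1-u^2\sigma_j^2).$$

**Theorem 4.** *Let $M_*=\min_{0\le u\le1}M^{1-u}e^{\Psi(u)}$. Then*
$$c\,\Lambda^{-1/2}M_*\le M_{\rm eff}\le M_*,\qquad M_{\rm eff}\ge\tfrac14\min(M,e^{\mathsf I}).$$
*Moreover, $M_*=M$ if $\log M\le\mathsf I$, and $M_*=e^{2\mathsf I}$ if $\log M\ge\mathsf I+\sum_j\sigma_j^2/(1-\sigma_j^2)$.*

*Proof.* See Appendix D.

## IV. Connections to Identification from Labeled Trajectories

For $M=1$, the score $\mathcal C$ is the Gaussian conditional log-likelihood, whose unconstrained maximizer in $A$ is least squares. Here $M_{\rm eff}\in[\frac12,1]$, and we recover the single-trajectory rate $d^2/T$.

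For $\log M\le\mathsf I$, Theorem 4 gives $M_{\rm eff}\ge M/4$. The rate is then $d^2/(MT)$, so removing the labels costs at most logarithmic factors.

The population mean, multiplied by $\sqrt M$, is exactly one trajectory of the same system. By Theorem 3 with $M=1$, an estimator that uses only the means has local minimax error at least $c\min(1,d^2/T)$, whatever the population size. The full snapshots improve on this by the factor $M_{\rm eff}$, up to logarithms.

*Remark 1.* Even with known dynamics, almost complete matching of two snapshots is impossible once $\log M$ exceeds $\mathsf I$ by a constant factor [12]. Theorem 4 shows that the worth of the population continues to grow beyond that point, from about $e^{\mathsf I}$ to $e^{2\mathsf I}$.

## V. Examples

**Many weakly correlated modes.** Let $\max_j\sigma_j\to0$, $\mathsf I\to\infty$, and $\log M=\beta\mathsf I$ with $\beta$ fixed. Then $\Psi(u)=(u+u^2+o(1))\mathsf I$ uniformly on $[0,1]$. Minimizing $(1-u)\beta+u+u^2$ gives three regimes.

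| Population | $\lim\,\log M_{\rm eff}/\mathsf I$ | Effect of adding individuals |
|---|---|---|
| $\beta\le1$ | $\beta$ | Same gain as with labels |
| $1\le\beta\le3$ | $\beta-(\beta-1)^2/4$ | Smaller polynomial gain |
| $\beta\ge3$ | $2$ | No gain in the exponent |

**Aligning two point clouds.** Take $T=1$, $A=\sigma O$ and $Q=(1-\sigma^2)\mathrm{Id}$, where $O$ is an unknown orthogonal matrix and $\sigma\in(0,1)$ is fixed. Up to scaling, this is the model of [14] at a constant noise level. Theorems 1 and 4 give
$$\mathbb E\min\big(1,\|\hat A-\sigma O\|_F^2\big)\le\frac{C\,d^2\Lambda\log(2Md)}{\min\big(M,(1-\sigma^2)^{-d/2}\big)}.$$
So $O$ can be estimated consistently in Frobenius norm whenever $\log\log M\ll d\ll\sqrt M/\log M$. This includes dimensions $d\ll\log M$, where the two clouds cannot be matched.

## VI. Conclusion

For learning a stable linear system, an unlabeled population is worth $\mathbb E_P\min(M,L)$ labeled trajectories, up to logarithmic factors. We have not optimized these factors, and they matter when $M_{\rm eff}$ is itself only polylogarithmic in $M$. The results assume stationarity and directly observed states. Hidden states, and polynomial-time estimators that attain the rate, remain open.

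## Appendix

### A. Proof of Theorem 1

Fix $\theta,\theta'\in\Theta_\kappa$, and let the data come from $\theta$. Primes refer to $\theta'$. Define
$$\Delta_t=\int\frac{(\xi_t-\xi_t')^2}{\xi_t+\xi_t'}\,dy,\qquad\Delta=\sum_{t=0}^{T-1}\Delta_t .$$

**Comparison of scores:**

We adapt the usual Hellinger argument for maximum likelihood. Given the labeled past, the next states are independent. Using $a\le e^{a-1}$ and $\int\xi_t=\int\xi_t'=M$,
$$\mathbb E\Big[\prod_{y\in S_{t+1}}\sqrt{\xi_t'(y)/\xi_t(y)}\ \Big|\ \text{past}\Big]=\prod_{x\in S_t}\int k(x,y)\sqrt{\xi'_t/\xi_t}\,dy\le\exp\Big(\int\sqrt{\xi_t\xi_t'}-M\Big).$$
The exponent equals $-\frac12\int(\sqrt{\xi_t}-\sqrt{\xi_t'})^2$, which is at most $-\Delta_t/4$. Iterating over $t$ gives
$$\mathbb E\exp\big(\tfrac12(\mathcal C(\theta')-\mathcal C(\theta))+\Delta/4\big)\le1 .$$
Hence, for every $u\ge0$,
$$\mathbb P\big(\mathcal C(\theta')\ge\mathcal C(\theta)\big)\le e^{-u/4}+\mathbb P(\Delta<u). \tag{4}$$

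**Concentration of $\Delta$:**

Let $g=(\xi_t-\xi_t')/(\xi_t+\xi_t')\in[-1,1]$. For $x\in S_t$,
$$\nabla_x\Delta_t=\int(2g-g^2)\nabla_xk(x,y)\,dy-\int(2g+g^2)\nabla_xk'(x,y)\,dy .$$
We have $\nabla_xk=k\,A^\top Q^{-1}(y-Ax)$. Cauchy–Schwarz in each unit direction gives $|\int h\nabla_xk|^2\le\|A^\top Q^{-1}A\|\int h^2k$, and the same holds for $k'$. Therefore $|\nabla_x\Delta_t|^2\le C\int g^2(k+k')$.

Summing over $x$ and $t$ gives $|\nabla\Delta|^2\le C\Delta$. So $\sqrt\Delta$ is a $C$-Lipschitz function of the labeled trajectories. These form a Gaussian vector whose covariance has norm at most $C$, because $\|\operatorname{Cov}(x_{t+n},x_t)\|\le\kappa\|\bar A\|^n$.

By (F1), $(\mathbb E\sqrt\Delta)^2\ge\mathbb E\Delta-C$. When $\mathbb E\Delta\ge2C$, a second use of (F1) gives $\mathbb P(\Delta<\mathbb E\Delta/8)\le e^{-c\,\mathbb E\Delta}$. Combining this with (4), and enlarging the constant to cover small $\mathbb E\Delta$,
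$$\mathbb P\big(\mathcal C(\theta')\ge\mathcal C(\theta)\big)\le Ce^{-c\,\mathbb E\Delta}. \tag{5}$$

**Mean of $\Delta$:**

Put $L'=k'(x,y)/\mu(y)$, where $\mu$ is the true stationary law. We claim that
$$\mathbb E\Delta_t\ge\frac M{44}\int\frac{(L-L')^2}{M+L+L'}\,d(\mu\otimes\mu). \tag{6}$$
Fix $y$ and let $X\sim\mu$. Set $D=(L-L')(X,y)$ and $W=(L+L')(X,y)$, and let $(D_i,W_i)_{i\le M}$ be independent copies. Define
$$G=\mathbb E\frac{(\sum_iD_i)^2}{\sum_iW_i},\qquad J=\mathbb E\frac{D^2}{M+W}.$$
It suffices to show $G\ge MJ/44$ and then integrate over $y\sim\mu$. Note that $\mathbb EL(X,y)=1$. Jensen's inequality gives $G\ge M(\mathbb ED)^2/\mathbb EW$.

If $\mathbb EW>3$, then $|\mathbb ED|=\mathbb EW-2\ge\mathbb EW/3$. Since $J\le\mathbb EW$, we get $G\ge MJ/9$. If $\mathbb EW\le3$ and $(\mathbb ED)^2\ge J/4$, we get $G\ge MJ/12$.

In the remaining case, put $\psi=D/(M+W)$ and $Z=\sum_i(\psi_i-\mathbb E\psi)$. Then $\mathbb E\psi^2\le J/M$ and $\mathbb E[\psi^2W]\le J$. It follows that
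$$\mathbb E\Big[Z\sum_iD_i\Big]=M(J-\mathbb E\psi\,\mathbb ED)\ge MJ/2,$$
$$\mathbb E\Big[Z^2\sum_iW_i\Big]=M\,\mathbb E[(\psi-\mathbb E\psi)^2W]+M(M-1)\operatorname{Var}(\psi)\,\mathbb EW\le8MJ+3MJ.$$
Cauchy–Schwarz gives $G\ge(MJ/2)^2/(11MJ)$, which proves (6).

Let $q=\log(k'/k)$. We have $M+L+L'\le(M+L)(1+e^q)$ and $(1-e^q)^2/(1+e^q)\ge c\min(1,q^2)$. So (6) yields
$$\mathbb E\Delta_t\ge c\,\mathbb E_P\Big[\frac{ML}{M+L}\min(1,q^2)\Big]. \tag{7}$$

**Separation of parameters:**

We show that
$$\mathbb E_P\Big[\frac{ML}{M+L}\min(1,q^2)\Big]\ge\frac{c\,M_{\rm eff}}{\Lambda}\min(1,\|\theta-\theta'\|^2). \tag{8}$$
The Hessian of $q$ has $yy$ block $Q^{-1}-Q'^{-1}$ and $yx$ block $Q'^{-1}A'-Q^{-1}A$. In whitened coordinates $z\in\mathbb R^{2d}$ we can therefore write $q=\frac12z^\top Bz+\text{const}$, where $B$ is symmetric and $\|B\|_F\ge c\|\theta-\theta'\|$. Let $C_1=\max(2,16/c_0)$.

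Suppose first that $\mathsf I>C_1\Lambda$. By (1) and Chebyshev's inequality, $P(L<M)\le8/\mathsf I\le c_0/2$. Under the Gaussian law $P$ we have $\operatorname{Var}q\ge c\|B\|_F^2$. By (F3), the events $q^2\ge c\|B\|_F^2$ and $L\ge M$ hold together with probability at least $c_0/2$. This gives (8), since $M\ge M_{\rm eff}$.

Now suppose that $\mathsf I\le C_1\Lambda$. Let $\tilde P$ be the probability law proportional to $\frac{ML}{M+L}\,dP$. Write $\ell=\log L=\mathsf I+\frac12z^\top Hz$. The eigenvalues of $H$ are $\pm\sigma_j/(1\pm\sigma_j)$, so $\|H\|\le C$ and $\|H\|_F^2\le C\mathsf I$. The density of $\tilde P$ is proportional to $e^{-U}$, where
$$U(z)=\tfrac12|z|^2+\Phi(\ell(z)),\qquad\Phi(\ell)=\log(M+e^\ell)-2\ell .$$
Since $-2\le\Phi'\le-1$ and $0\le\Phi''\le\frac14$,
$$c\,\mathrm{Id}\preceq\nabla^2U\preceq C\,\mathrm{Id}+\tfrac14Hzz^\top H .$$
Thus $\tilde P$ is even and strongly log-concave. The first part of (F2) bounds its covariance above by $C\,\mathrm{Id}$. The second part then bounds it below by $c\,\mathrm{Id}$.

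Set $\zeta=Bz\cdot\nabla U-\operatorname{tr}B$. Integration by parts gives
$$\tilde{\mathbb E}[q\zeta]=\tilde{\mathbb E}|Bz|^2\ge c\|B\|_F^2,$$
$$\tilde{\mathbb E}\zeta^2=\|B\|_F^2+\tilde{\mathbb E}[z^\top B\,\nabla^2U\,Bz]\le C\|B\|_F^2+\tfrac14\tilde{\mathbb E}(z^\top HBz)^2 .$$
The mean of $z^\top HBz$ is at most $C\|H\|_F\|B\|_F$ in absolute value. Its variance is at most $C\|B\|_F^2$ by (F2). Hence $\tilde{\mathbb E}\zeta^2\le C\Lambda\|B\|_F^2$, and Cauchy–Schwarz gives $\tilde{\mathbb E}q^2\ge c\|B\|_F^2/\Lambda$. Applying (F3) to $\tilde P$ proves (8).

**Union bound:**

Suppose that the true parameter is a point $\theta^\circ\in\mathcal N$. By (5), (7) and (8),
$$\mathbb P_{\theta^\circ}\big(\min(1,\|\hat\theta-\theta^\circ\|^2)>u\big)\le C|\mathcal N|\exp\big(-c\,uTM_{\rm eff}(\theta^\circ)/\Lambda\big).$$
A volume bound gives $\log|\mathcal N|\le Cd^2\log(2MTd)$. Integrating over $u$ proves the theorem at $\theta^\circ$.

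For general $\theta$, choose $\theta^\circ\in\mathcal N$ within distance $\eta$. The equation for $\Sigma$ and the bound $\sum_n\|A^n\|^2\le C$ give $\|\Sigma-\Sigma^\circ\|_F\le C\eta$. The two laws of the labeled data therefore have relative entropy at most $CMT\eta^2$. By Pinsker's inequality, their total variation distance is at most $1/(MT)$.

Finally, $M_{\rm eff}=\int Mp^2/(Mp_0+p)$, where $p$ and $p_0$ are the densities of $P$ and $\mu\otimes\mu$. The integrand is $M$-Lipschitz in $p$ and $M^2$-Lipschitz in $p_0$. So
$$|M_{\rm eff}(\theta)-M_{\rm eff}(\theta^\circ)|\le CM^2\eta\le\tfrac14,$$
and $M_{\rm eff}(\theta^\circ)\ge M_{\rm eff}(\theta)/2$. Passing from $\theta^\circ$ to $\theta$ thus changes the bound by a constant factor and an additive term $C/(MT)$. This term is at most $C/(TM_{\rm eff})$. ∎

### B. Proof of Theorem 2

Integrals with no stated measure are taken against $\mu$ for each $x$ variable and $\nu$ for each $y$ variable.

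**Lower bound:**

Let $\psi=sL/(M+L)$ and $J=\int s^2L^2/(M+L)$. Then $\int\psi^2\le J/M$ and $\int\psi^2L\le J$. Put $\bar\psi(x,y)=\psi(x,y)-\int\psi(x',y)\,\mu(dx')$ and $G(y)=\sum_i\bar\psi(X_i,y)$. The statistic
$$Z=\sum_j\Big(G(Y_j)-\int G(y)L(X_j,y)\,\nu(dy)\Big)$$
is $\mathcal G$-measurable. Given the $X_i$, its summands are independent and centered. Using the vanishing conditional means of $s$,
$$\mathbb E\Big[Z\sum_js(X_j,Y_j)\Big]=M\int\bar\psi\,sL=MJ,$$
$$\mathbb EZ^2\le M\int\bar\psi^2L+M(M-1)\int\bar\psi^2\le5MJ .$$
Cauchy–Schwarz gives $\mathcal F_M(s)\ge MJ/5$, which is the stated lower bound.

**A cycle identity:**

For the upper bound, set
$$k=3+\Big\lceil\frac{2\log M}{\log(1/\rho)}\Big\rceil\le\frac{4\Lambda}{1-\rho},\qquad m=\frac M{64k^2}.$$
Then $\rho^{k-3}\le M^{-2}$. If $m<1$, the bound $\mathcal F_M(s)\le M\,\mathbb Es^2\le128k^2b^2$ is enough. So assume that $m\ge1$, which implies $k\le M/2$, and that $\mathcal F_M(s)>0$.

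Let $F$ be $\mathbb E[\sum_is(X_i,Y_i)|\mathcal G]$, normalized so that $\mathbb EF^2=1$. Write $F=\sum_{S\ne\emptyset}F_S$ for its Hoeffding decomposition in the independent pairs $(X_i,Y_i)$. Orthogonality and symmetry give
$$\mathbb EF_S^2\le\binom M{|S|}^{-1}.$$
Write $F_{\{i\}}=f(X_i,Y_i)$. Then $\mathbb E_Pf^2\le1/M$, and
$$\sqrt{\mathcal F_M(s)}=M\,\mathbb E_P[fs]. \tag{9}$$

Consider the cycle with vertices $x_1,y_1,\dots,x_k,y_k$. Its $2k$ edges form two matchings, $e_i=(x_i,y_i)$ and $e_i'=(x_{i+1},y_i)$, with indices modulo $k$.

The conditional expectation of $F$ given that the first $k$ pairs are $e_1,\dots,e_k$ equals $\sum_if(e_i)+R(e_1,\dots,e_k)$, where $R=\sum_{S\subset[k],\,|S|\ge2}F_S$. It does not depend on how these $2k$ points are paired, because $F$ does not. Therefore
$$\sum_if(e_i)-\sum_if(e_i')=R(e_1',\dots,e_k')-R(e_1,\dots,e_k). \tag{10}$$

Put $\tilde L=\min(L,m)$ and $\bar s=s\mathbf 1_{|s|\le b}$. Let $\Gamma_0$ be the measure with density $\prod_i\tilde L(e_i)\tilde L(e_i')$, and let $\Gamma=\bar s(e_1)\Gamma_0$. Under either pairing, $\Gamma_0$ is absolutely continuous with respect to $P^{\otimes k}$. So (10) holds $\Gamma_0$-almost everywhere. We will integrate it against $\Gamma$.

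**Path estimates:**

Let $N_n(u,v)$ be the product of $\tilde L$ along an alternating path of $n$ edges from $u$ to $v$, with the interior vertices integrated out. It integrates to at most one in either argument. Moreover,
$$\int N_n^2\le2M_{\rm eff},\qquad\sup N_n\le\min(m,\ 1+m\rho^{n-2}). \tag{11}$$

For the first bound, the operator $\tilde K$ with kernel $\tilde L$ is a contraction in $L^2$. Composing with it or its adjoint does not increase the Hilbert–Schmidt norm. Also, $\int\tilde L^2\le\mathbb E_P\min(L,m)\le2M_{\rm eff}$.

The bound $N_n\le m$ is immediate, and it also settles the case $n=1$. For $n\ge2$, replace $\tilde L$ by $L$ on the $n-2$ interior edges. The two end edges are nonnegative functions with mean at most one and squared norm at most $m$. Each interior operator preserves constants and contracts centered functions by $\rho$. This gives $N_n\le1+m\rho^{n-2}$.

Let $\delta=1-\int\tilde L$. Then $\delta\le P(L>m)\le2M_{\rm eff}/m$. The total mass of $\Gamma_0$ is
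$$\operatorname{tr}\big[(\tilde K^*\tilde K)^k\big]\ge\|\tilde K\|^{2k}\ge\Big(\int\tilde L\Big)^{2k}\ge1-2k\delta. \tag{12}$$

**First-order terms:**

Fix an edge $e$ of the cycle. Take a shortest arc whose end edges are $e_1$ and $e$. It has at most $k+1$ edges, so the complementary path has at least $k-1$.

Let $\Pi$ be the probability law on the arc whose density is the product of $L$ over its edges. Each edge has law $P$ under $\Pi$. By (11) and (12), the marginal of $\Gamma_0$ on the arc is $w\Pi$, where $0\le w\le1+1/M$ and $\int w\,d\Pi\ge1-2k\delta$. Hence
$$\int(1-w)^2d\Pi\le\int|1-w|\,d\Pi\le\tau:=2k\delta+2/M .$$
Cauchy–Schwarz and the bound $\mathbb E_P(s-\bar s)^2\le b^2/M$ give
$$\Big|\int f(e)\,d\Gamma-\int f(e)s(e_1)\,d\Pi\Big|\le2b\sqrt{\tau/M}.$$

If $e=e_1$, the second integral is $\mathbb E_P[fs]$. Otherwise it is zero, as we see by integrating the free endpoint of $e_1$ first. Since $M\tau\le Ck^3M_{\rm eff}$, summing over the $2k$ edges gives
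$$M\,\Big|\int\Big(\sum_if(e_i)-\sum_if(e_i')\Big)d\Gamma-\mathbb E_P[fs]\Big|\le Cb\,k^{5/2}\sqrt{M_{\rm eff}}. \tag{13}$$

**Higher-order terms:**

Fix either matching, and a set $S$ of $r\ge2$ of its edges. Deleting these edges leaves $r$ paths. Their lengths $n_1\ge\dots\ge n_r\ge1$ sum to $2k-r\ge k$. The marginal of $|\Gamma|$ on the edges in $S$ has density at most $b\prod_jN_{n_j}$ relative to $P^{\otimes r}$.

Let $\beta_j=\sup N_{n_j}$. In the square of this density, bound $N_{n_1}^2$ by $\beta_1^2$, which opens the cycle into a path. For $j\ge3$, bound $N_{n_j}^2$ by $\beta_jN_{n_j}$. Now integrate inward from both ends until only $N_{n_2}^2$ is left. By (11),
$$\int\prod_jN_{n_j}^2\,dP^{\otimes r}\le2M_{\rm eff}\,\beta_1^2\prod_{j\ge3}\beta_j .$$

We claim that $\beta_1^2\prod_{j\ge3}\beta_j\le4(8m)^{r-2}$. If $m\rho^{n_1-2}\le1$, this follows from $\beta_1\le2$ and $\beta_j\le m$. Otherwise $m\rho^{n_j-2}>1$ for every $j$, so $\beta_j\le8m\rho^{n_j}$. Since $n_1\ge n_2$, the product is then at most
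$$(8m)^r\rho^{k}\le(8m)^rM^{-2}\le(8m)^{r-2}.$$

We have $\binom kr\binom Mr^{-1/2}\le(2k^2/M)^{r/2}$, because $r\le k\le M/2$. Applying Cauchy–Schwarz to each $F_S$ gives
$$M\Big|\int R\,d\Gamma\Big|\le2k^2b\sqrt{8M_{\rm eff}}\sum_{r\ge2}\Big(\frac{16k^2m}M\Big)^{(r-2)/2}=4k^2b\sqrt{8M_{\rm eff}}. \tag{14}$$
Equations (9), (10), (13) and (14) give $\mathcal F_M(s)\le Cb^2k^5M_{\rm eff}$. ∎

### C. Proof of Theorem 3

Fix $\Sigma$ at its value for $\theta_0$ and whiten the data. We vary $\bar A$, with noise covariance $\mathrm{Id}-\bar A\bar A^\top$. Both marginals of $P$ then remain standard normal. For a small enough constant $c$, the Frobenius ball of radius $r=c/\Lambda$ around $\bar A_0$ gives systems in $\Theta_{2\kappa}$ with $\|A-A_0\|_F\le\frac12$.

**The score:**

At any point of the ball, let $s$ be the score of $P$ in a direction of unit Frobenius norm. Since the marginals are fixed, $\mathbb E[s|X]=\mathbb E[s|Y]=0$.

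The score is a centered Gaussian quadratic form with variance at most $C$. So $P(|s|>u)\le Ce^{-cu}$, and Theorem 2 applies with $b=C\Lambda$. By the Hermite expansion, the maximal correlation of the Gaussian pair is $\|\bar A\|\le1-c$. Thus $\mathcal F_M(s)\le C\Lambda^7M_{\rm eff}$.

**Stability of $M_{\rm eff}$:**

Let $\phi(L)=ML/(M+L)$, so that $0\le L\phi'\le\phi$. The directional derivative of $M_{\rm eff}=\int L\phi(L)\,d(\mu\otimes\mu)$ is $\mathbb E_P[s(\phi+L\phi')]$. Its absolute value is at most
$$2bM_{\rm eff}+2M\,\mathbb E_P\big[|s|\mathbf 1_{|s|>b}\big]\le2bM_{\rm eff}+2b\le6bM_{\rm eff}.$$
After decreasing $c$, the quantity $M_{\rm eff}$ changes by at most a factor of two on the ball. The ball therefore lies in $\mathcal U(\theta_0)$.

**The risk:**

The snapshots form a Markov chain whose stationary law does not depend on $\bar A$. By (2), their score is a sum of $T$ martingale differences, each with variance $\mathcal F_M(s)$. The Fisher information for each entry of $\bar A$ is thus at most $C\Lambda^7TM_{\rm eff}(\theta_0)$ throughout the ball.

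Give the $d^2$ entries independent cosine-squared priors of half-width $r/d$ centered at $\bar A_0$. This prior is supported in the ball. Apply (F4) to each entry, conditionally on the others, and sum. Undoing the whitening changes norms by at most a factor $\kappa$. So every estimator has Bayes risk
$$\mathbb E\|\hat A-A\|_F^2\ge\frac{c\,d^2}{\Lambda^7TM_{\rm eff}(\theta_0)+d^2\Lambda^2}.$$

Projecting $\hat A$ onto $\{\|A-A_0\|_F\le\frac12\}$ gives an estimator whose squared error is at most $\min(1,\|\hat A-A\|_F^2)$. The same lower bound therefore holds for the truncated loss. ∎

### D. Proof of Theorem 4

The upper bound follows from $\min(M,L)\le M^{1-u}L^u$. By (1), $P(L\ge e^{\mathsf I})\ge\frac12$, which gives $M_{\rm eff}\ge\frac14\min(M,e^{\mathsf I})$.

The function $\Psi$ is convex, with $\Psi'(0)=\mathsf I$, $\Psi'(1)=\mathsf I+\sum_j\sigma_j^2/(1-\sigma_j^2)$ and $\Psi(1)=2\mathsf I$. This gives the two stated values of $M_*$. It also completes the proof when $\log M\le\mathsf I$.

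Suppose now that $\lambda:=\log M>\mathsf I$, and let $u$ attain the minimum defining $M_*$. Either $\Psi'(u)=\lambda$, or $u=1$ and $\Psi'(1)\le\lambda$. Let $P_u$ be the probability law proportional to $L^u\,dP$, and let $\ell=\log L$. Then
$$\mathbb E_P\min(M,L)=M_*\,\mathbb E_{P_u}\min\big(e^{-u(\ell-\lambda)},\ e^{(1-u)(\ell-\lambda)}\big).$$
In both cases, the minimum on the right is at least $e^{-a}$ on the event $|\ell-\Psi'(u)|\le a$.

By (1), under $P_u$ the variable $\ell-\Psi'(u)$ is a weighted sum of independent centered $\chi_1^2$ variables. The weights are $\pm\sigma_j/(2(1\mp u\sigma_j))$. They are bounded by $C$, and the variance of the sum is $v\le C\mathsf I\le C\Lambda$.

If $\sqrt v\le a/2$, Chebyshev's inequality gives the event probability at least $\frac34$. Otherwise, the Berry–Esseen theorem gives it probability at least $(c'a-C)/\sqrt v$, with $c'>0$ absolute. Choosing $a$ large enough in terms of $\kappa$ yields $M_{\rm eff}\ge cM_*/\sqrt\Lambda$. ∎
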